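\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pred}{\mathrm{Pred}}
\newcommand{\Ared}{\mathrm{Ared}}
\newcommand{\dlo}{\delta_{\mathrm{lo}}}
\newcommand{\dhi}{\delta_{\mathrm{hi}}}
\newcommand{\flow}{f_{\mathrm{low}}}
\newcommand{\ktol}{\kappa_{\mathrm{tol}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}

\title{TOBYQA Revisited: A Short Pathwise Proof of a Corrected\\
Complexity Bound under Noise and Temporal Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TOBYQA is a derivative-free method of Yao and Xie for objectives observed
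through a noisy, drifting channel. Its main theorem asserts an expected oracle
complexity of $O(\eps^{-2})$ for accuracies $\eps$ above a noise floor, which
contains an absolute constant $C_0$. We show that the statement is false as
printed: on a one-dimensional problem satisfying all its hypotheses, the method
recovers exact gradients and cycles forever through six nonstationary points.
We then give a short proof of the corrected statement. The bound holds with
$C_0=\max\{6,3L_g/\kappa_{eg}\}$, where $L_g$ is the Lipschitz constant of the
gradient and $\kappa_{eg}$ is the model accuracy constant. It also holds with
$C_0=6$ under a weaker form of a step condition that the original proof uses
without assuming it. Our proof exhibits one potential that falls by at least
one per iteration. It needs no tail estimate, omits the assumption on the
acceptance channel, covers the step cap, and gives the bound almost surely.
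\end{abstract}

\section{Introduction}
\label{sec:intro}

When an optimizer queries a physical experiment, the baseline of the instrument
may move between one measurement and the next. A difference of two readings
then reflects both the change of design and the passage of time. A model for
this situation is the problem
\begin{equation}
  \min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is smooth and bounded below, and the query made at time
$t=0,1,2,\dots$ returns only
\begin{equation}\label{eq:oracle}
  F(x,t)=\varphi(f(x),t)+\xi(x,t).
\end{equation}
The map $\varphi$ is unknown, and the errors $\xi$ are independent and centered,
with variance at most $\sigma_\eps^2$. Yao and Xie~\cite{YX} introduced TOBYQA
for this setting. They show that its gradient estimate is unaffected by affine
drift \cite[Theorem~3.5]{YX}. Their main theorem \cite[Theorem~4.10]{YX} bounds
the expected number of queries needed to reach $\|\nabla f\|\le\eps$ by
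$O(L_g(f(x_0)-\flow)\eps^{-2})$. We know of no other analysis of the method.

For stationary problems, complexity bounds with random models are usually
obtained by counting several classes of iterations in
expectation~\cite{CS,BCS}, or from a supermartingale built from the objective
and the step parameter~\cite{BCMS}. The noise-tolerant line search of Berahas,
Cao, and Scheinberg~\cite{BCS} relaxes the Armijo test but keeps its
sufficient-decrease term. Without such a term, even a trust-region method with
exact information can have nonstationary limit points, as Yuan~\cite{Yuan}
showed. The analysis in~\cite{YX} consists of a descent lemma, a sub-Gaussian
rejection estimate, separate counts of accepted and rejected steps, and a
passage to expectations.

Two observations change that analysis. First, the gradient estimate is a
function of the history on which its accuracy is conditioned. The
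probabilistic accuracy assumption therefore holds with probability one, and no
stochastic argument remains to be made. Second, the acceptance test has no
sufficient-decrease term. The proof in~\cite{YX} obtains descent on accepted
steps from a lemma that requires a \emph{lower} bound on the regularization
weight, whereas the theorem assumes only an \emph{upper} bound.

This gap cannot be closed, so we do not prove the theorem exactly as printed:
Theorem~\ref{thm:cycle} is a counterexample to it. In its place,
Theorem~\ref{thm:main} gives the asserted rate almost surely when the noise
floor includes the term $3L_g\dhi$, where $\dhi$ bounds the sample radius. The
counterexample shows that this term is necessary up to a numerical factor. The
same proof gives the rate with the original floor whenever the lower bound used
in~\cite{YX} does hold. It uses no result of~\cite{YX}. Our potential packages
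the standard device of charging rejections to the logarithm of the
regularization weight; see Cartis, Gould, and Toint~\cite{CGT} and
\cite[Proposition~4.9]{YX}. Prescribing a cycle and then interpolating an
objective through it is also a known technique, developed systematically by
Goujaud, Dieuleveut, and Taylor~\cite{GDT}.

\section{The TOBYQA Algorithm}
\label{sec:algorithm}

We recall the method of \cite[Algorithm~2.1]{YX}. Vector norms are Euclidean.

\subsection{The Time-Augmented Model}

Iteration $k$ has a center $x_k$, evaluated at time $t_k$, and a set $\Y_k$ of
$m=2n+1$ samples $(y_i,\tau_i,F_i)$ that includes the center. Its radius is
$\delta_k:=\max_i\|y_i-x_k\|$. Among the functions
\[
  Q(x,t)=c+g^\top(x-x_k)+\tfrac12(x-x_k)^\top G(x-x_k)+\nu(t-t_k),
  \qquad G=G^\top,
\]
the model $Q_k$ minimizes
\begin{equation}\label{eq:fit}
  \tfrac14\|G\|_F^2+\tfrac{\rho}{2}\sum_{i=1}^m\bigl(Q(y_i,\tau_i)-F_i\bigr)^2 .
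\end{equation}
The weight $\rho>0$ is computed once from $\Y_0$. We write $g_k$ and $\nu_k$ for
the coefficients $g$ and $\nu$ of $Q_k$.

The iteration is defined when the matrix $X_{\mathrm{aug}}$ with rows
$(1,(y_i-x_k)^\top,\tau_i-t_k)$ has full column rank. The homogeneous quadratic
part of~\eqref{eq:fit} vanishes only if $G=0$ and
$X_{\mathrm{aug}}(c,g^\top,\nu)^\top=0$, so it is then positive definite and the
minimizer is unique. In~\cite{YX} it is computed from the KKT system
of~\eqref{eq:fit}.

\subsection{Step, Acceptance Test, and Updates}

The set $\Y_0$ is obtained by querying $x_0$ and then $x_0\pm\Delta_0e_j$,
$j=1,\dots,n$. The initial regularization weight is
$\sigma_0=\max\{(\max_iF_i-\min_iF_i)/\Delta_0^3,\,10^{-8}\}$. Given a cap
parameter $\chi>1$, the trial step is
\begin{equation}\label{eq:step}
  s_k=-\min\Bigl\{\sqrt{\|g_k\|/\sigma_k},\ \chi\delta_k\Bigr\}\,
  \frac{g_k}{\|g_k\|}.
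\end{equation}
One query is made at $x_k+s_k$, at the next time $t_{\mathrm{new}}$, and one sets
\[
  \Pred_k:=-g_k^\top s_k,\qquad
  \Ared_k:=F(x_k,t_k)-F(x_k+s_k,t_{\mathrm{new}})+\nu_k(t_{\mathrm{new}}-t_k).
\]
The step is accepted if $\Ared_k\ge-\ktol\sigma_\eps/\sqrt2$. For parameters
$\gamma_1,\gamma_2>1$ and $\eta$, the update is
\begin{equation}\label{eq:update}
  (x_{k+1},\sigma_{k+1})=
  \begin{cases}
    (x_k+s_k,\ \sigma_k/\gamma_1) & \text{if accepted and }\Ared_k>\eta\Pred_k,\\
    (x_k+s_k,\ \sigma_k) & \text{if accepted and }\Ared_k\le\eta\Pred_k,\\
    (x_k,\ \gamma_2\sigma_k) & \text{if rejected.}
  \end{cases}
\end{equation}
In every case the new sample replaces the oldest sample not located at
$x_{k+1}$. The reported parameter values are
\begin{equation}\label{eq:defaults}
  \gamma_1=2,\quad \gamma_2=1.2,\quad \eta=0.75,\quad \ktol=3,\quad \chi=100 .
\end{equation}

The implementation also stops when its budget is spent, when $\|g_k\|$ is
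strictly below a multiple of $\sigma_\eps$, or when
$\|s_k\|<10^{-14}\max\{\|x_k\|,1\}$. As in \cite[Section~4]{YX}, the analysis
identifies termination with the hitting time
\[
  K_\eps:=\inf\{k\ge0:\ \|\nabla f(x_k)\|\le\eps\}.
\]
Reaching it costs $2n+1+K_\eps$ queries. If a run is stopped earlier, our upper
bounds apply to the iterations it performs.

\section{Affine-Drift Decoupling}
\label{sec:decoupling}

Before turning to complexity, we note that \cite[Theorem~3.5]{YX} can be read
directly from~\eqref{eq:fit}, without multipliers or a Schur complement. The
argument is the usual equivariance of least-squares regression.

\begin{theorem}\label{thm:affine}
Let $X_{\mathrm{aug}}$ have full column rank and let $\beta\in\R$. Replacing each
observation $F_i$ by $F_i+\beta\tau_i$ changes the recovered coefficients
$(c,g,G,\nu)$ to $(c+\beta t_k,\,g,\,G,\,\nu+\beta)$.
\end{theorem}

\begin{proof}
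The map $Q\mapsto Q+\beta t$ is a bijection of the model class and acts on the
coefficients as stated. It preserves $G$, and the residuals of $Q+\beta t$ on the
new data are those of $Q$ on the old data. It therefore sends the unique
minimizer of the old problem to that of the new one.
\end{proof}

\section{Convergence and Complexity Analysis}
\label{sec:complexity}

We list the hypotheses of~\cite{YX}, prove the corrected complexity theorem, and
then refine its dependence on the step cap.

\subsection{Standing Assumptions}

As in~\cite{YX}, let
$\mathcal F_{k-1}:=\sigma(x_0,\dots,x_k,\Y_0,\dots,\Y_k)$. The following are
Assumptions 4.1--4.4 and 4.8 of that paper.

\begin{assumption}[Smoothness]\label{ass:smooth}
The gradient of $f$ is $L_g$-Lipschitz on $\R^n$, and $f\ge\flow>-\infty$.
\end{assumption}

\begin{assumption}[Sample radius]\label{ass:radius}
There are constants with $0<\dlo\le\delta_k\le\dhi<\infty$ for all $k<K_\eps$.
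\end{assumption}

\begin{assumption}[Gradient accuracy]\label{ass:accuracy}
There are $\kappa_{eg}>0$ and $p\in[0,\frac12)$ such that, at every iteration,
\[
  \mathbb P\Bigl(\|g_k-\nabla f(x_k)\|\le
  \kappa_{eg}\max\{\delta_k,\sigma_\eps/\delta_k\}\Bigm|\mathcal F_{k-1}\Bigr)
  \ge 1-p .
\]
\end{assumption}

\begin{assumption}[Acceptance channel]\label{ass:channel}
Whenever $\|\nabla f(x_k)\|\ge\eps$, the bias
\[
  b_k:=\mathbb E[\Ared_k\mid\mathcal F_{k-1}]-\bigl(f(x_k)-f(x_k+s_k)\bigr)
\]
satisfies $|b_k|\le\frac14\Pred_k$, and
$\Ared_k-\mathbb E[\Ared_k\mid\mathcal F_{k-1}]$ is conditionally sub-Gaussian
with variance proxy $2\sigma_\eps^2$.
\end{assumption}

\begin{assumption}[Confinement]\label{ass:confine}
We have $\ktol\ge\sqrt{8\ln2}$ and, almost surely,
\[
  \sigma_k\le\sigma_{\max}:=\gamma_2\max\{\sigma_0,\,8L_g^2/\eps\}
  \qquad\text{for all }k<K_\eps .
\]
\end{assumption}

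The assertion of \cite[Theorem~4.10]{YX} is that, for an absolute constant
$C_0$, these five assumptions and the floor condition
\begin{equation}\label{eq:floor}
  \eps\ge C_0\,\kappa_{eg}\max\{\dhi,\ \sigma_\eps/\dlo\}
\end{equation}
imply
\begin{equation}\label{eq:rate}
  \mathbb E[K_\eps]=O\bigl(L_g\,(f(x_0)-\flow)\,\eps^{-2}\bigr).
\end{equation}
Here, as in~\cite{YX}, the initialization and the parameters are fixed, and
terms of lower order in $1/\eps$ are suppressed. We make all such terms explicit.

\subsection{Iteration and Oracle Complexity}

Put
\[
  a:=\log_{\gamma_2}\gamma_1,\qquad
  \ell_0:=\sqrt{\eps/(2\sigma_{\max})},\qquad
  \ell:=\min\{\ell_0,\ \chi\dlo\}.
\]
The analysis in~\cite{YX} treats only uncapped steps. If the cap is never
active, one may take $\ell=\ell_0$ below.

\begin{theorem}[Corrected complexity bound]\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:accuracy} and~\ref{ass:confine} hold,
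and let~\eqref{eq:floor} hold with $C_0=6$. Suppose that either
\begin{enumerate}[\rm(i)]
  \item $\eps\ge3L_g\dhi$, or
  \item $L_g\|s_k\|\le\|g_k\|$ at every accepted iteration $k<K_\eps$.
\end{enumerate}
Then, almost surely,
\begin{equation}\label{eq:main}
  K_\eps\le 1+(1+a)\,\frac{4(f(x_0)-\flow)}{\eps\ell}
  +\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_0},
\end{equation}
and \eqref{eq:rate} holds. In particular, the assertion of
\cite[Theorem~4.10]{YX} is true with $C_0=\max\{6,\,3L_g/\kappa_{eg}\}$, and thus
with $C_0=6$ whenever $\kappa_{eg}\ge L_g/2$.
\end{theorem}

\begin{proof}
The event in Assumption~\ref{ass:accuracy} belongs to $\mathcal F_{k-1}$, because
$g_k$ and $\delta_k$ are computed from the samples already taken. Its
conditional probability is therefore its indicator. Being at least $1-p>0$, the
indicator equals one. Hence, almost surely, for all $k<K_\eps$,
\begin{equation}\label{eq:basic}
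  \|g_k-\nabla f(x_k)\|\le\eps/6,\qquad \|g_k\|\ge5\eps/6,\qquad
  \|s_k\|\ge\ell,
\end{equation}
where we used~\eqref{eq:floor}, \eqref{eq:step}, and $\sigma_k\le\sigma_{\max}$.

Let step $k$ be accepted, with $k+1<K_\eps$. The sets $\Y_k$ and $\Y_{k+1}$ share
a sample, so $\|s_k\|\le\delta_k+\delta_{k+1}\le2\dhi$. Thus (i) gives
$L_g\|s_k\|\le2\eps/3$, and $L_g\|s_k\|\le\|g_k\|$ holds in both cases. Taylor's
inequality and~\eqref{eq:basic} yield
\begin{equation}\label{eq:descent}
  f(x_k)-f(x_{k+1})
  \ge\|s_k\|\Bigl(\|g_k\|-\frac{\eps}{6}-\frac{L_g}{2}\|s_k\|\Bigr)
  \ge\|s_k\|\Bigl(\frac{\|g_k\|}{2}-\frac{\eps}{6}\Bigr)
  \ge\frac{\eps}{4}\|s_k\| .
\end{equation}

Now consider
\[
  \Phi_k:=(1+a)\,\frac{4(f(x_k)-\flow)}{\eps\ell}
  +\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_k},\qquad k<K_\eps .
\]
A rejection fixes the first term and lowers the second by $1$. An acceptance
lowers the first by at least $1+a$ and raises the second by at most $a$.
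Therefore $0\le\Phi_k\le\Phi_0-k$ for all $k<K_\eps$, which is~\eqref{eq:main}.

Finally,
\begin{equation}\label{eq:orders}
  \frac{4}{\eps\ell}=\max\Bigl\{\frac{16\sqrt{\gamma_2}\,L_g}{\eps^2},\
  \frac{4\sqrt{2\gamma_2\sigma_0}}{\eps^{3/2}},\
  \frac{4}{\chi\dlo\,\eps}\Bigr\}.
\end{equation}
The weight $\sigma_0$ is at least $10^{-8}$ and has finite mean, since the noise
has finite variance. Taking expectations in~\eqref{eq:main}
gives~\eqref{eq:rate}.
\end{proof}

\begin{remark}[Relation to the original argument]\label{rem:relation}
The proof of \cite[Theorem~4.10]{YX} applies \cite[Lemma~4.5]{YX} at every
accepted iteration with an accurate gradient. That lemma assumes
$\sigma_k\ge4L_g^2/\|g_k\|$. By~\eqref{eq:step}, condition (ii) already follows
from $\sigma_k\ge L_g^2/\|g_k\|$. Theorem~\ref{thm:main} therefore covers every
case in which the original argument applies, with $C_0=6$ in place of its
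$C_0\ge8$.
\end{remark}

\begin{remark}[Scope of the two conditions]\label{rem:scope}
Condition (i) involves only the constants in the assumptions, but it is
restrictive when combined with confinement. If $\sigma_0\le8L_g^2/\eps$, it
forces $\|g_k\|\le4\sigma_{\max}\dhi^2\le4\gamma_2\eps$ on uncapped accepted steps
with $k+1<K_\eps$. Condition (ii) imposes no such restriction. When $L_g$ is
known, it can be enforced by adding $\|g_k\|/L_g$ to the minimum
in~\eqref{eq:step}. Since $5\eps/(6L_g)\ge\ell_0$, the proof is unchanged. For
that variant of the method, the printed theorem holds with $C_0=6$.
\end{remark}

\begin{remark}[The filtration]
The first step of the proof reflects the design of TOBYQA, which takes no new
sample between forming $\Y_k$ and computing $g_k$. It does not apply to
frameworks such as~\cite{CS,BCS}, where the current gradient estimate is drawn
after conditioning.
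\end{remark}

\subsection{A Refinement for the Step Cap}

The third entry in~\eqref{eq:orders} can be large when $\dlo$ is small. For
$\chi>2$, which includes~\eqref{eq:defaults}, the cap costs only a logarithm of
the ratio of the radius bounds. This refinement is not needed for
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:cap}
Under the hypotheses of Theorem~\ref{thm:main}, let $\chi>2$ and
$J:=\log_{\chi-1}(\dhi/\dlo)$. Then, almost surely,
\[
  K_\eps\le1+(1+a)\Bigl((1+J)\,\frac{4(f(x_0)-\flow)}{\eps\ell_0}+J\Bigr)
  +\log_{\gamma_2}\frac{\sigma_{\max}}{\sigma_0}.
\]
\end{proposition}

\begin{proof}
For $k<K_\eps$ set
\[
  \psi_k:=\log_{\chi-1}\frac{\min\{\ell_0,\dhi\}}{\min\{\ell_0,\delta_k\}}
  \in[0,J],\qquad
  U_k:=(1+J)\,\frac{4(f(x_k)-\flow)}{\eps\ell_0}+\psi_k .
\]
It suffices to show that $U_k$ never increases and falls by at least $1$ on
acceptances, since $(1+a)U_k$ can then replace the first term of $\Phi_k$. Let
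$k+1<K_\eps$. By~\eqref{eq:descent}, $f(x_{k+1})\le f(x_k)$.

If $\|s_k\|<\ell_0$, the cap is active and $\|s_k\|=\chi\delta_k$. Then
$\delta_{k+1}\ge(\chi-1)\delta_k$: use the new sample if the step is rejected,
and any retained sample if it is accepted. As $(\chi-1)\delta_k<\ell_0$, we get
$\psi_{k+1}\le\psi_k-1$.

If $\|s_k\|\ge\ell_0$ and the step is rejected, then $\delta_{k+1}\ge\ell_0$ and
$\psi_{k+1}=0$. If $\|s_k\|\ge\ell_0$ and the step is accepted, the first term of
$U_k$ falls by at least $1+J$, while $\psi_k$ rises by at most $J$.
\end{proof}

\section{A Counterexample to the Uncorrected Statement}
\label{sec:cycle}

We now show that the alternative (i)/(ii) cannot be removed from
Theorem~\ref{thm:main}, even if Assumption~\ref{ass:channel} is restored and
$C_0$ is increased. The example runs the full algorithm, including its
initialization, and is verified in integer arithmetic.

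\begin{theorem}[Cycling with exact gradients]\label{thm:cycle}
There are a compactly supported $f\in C^\infty(\R)$ and a drift $\mu\in C^2(\R)$
with bounded second derivative that have the following property. Run TOBYQA on
$F(x,t)=f(x)+\mu(t)$ with $\sigma_\eps=0$, $x_0=31$, $\Delta_0=20$, and the
parameters~\eqref{eq:defaults}. Then $|f'(x_k)|\ge25$ for all $k$, and
Assumptions~\ref{ass:smooth}--\ref{ass:confine} hold with $\dlo=6$, $\dhi=28$,
and $p=0$, for every $\kappa_{eg}>0$ and every $\eps\in(0,25)$.

Consequently, for any $C_0>0$, the choice $\kappa_{eg}=\eps/(28C_0)$ satisfies
all hypotheses of \cite[Theorem~4.10]{YX}, while $K_\eps=\infty$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The run in Theorem~\ref{thm:cycle}. Columns $1$ to $6$ repeat with
period six. The upper block is prescribed and the lower block is computed from
it.}
\label{tab:cycle}
\medskip
\begin{tabular}{l r rrrrrr}
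\toprule
$k$ & 0 & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
$x_k$      & 31   & 23 & 17 & 12  & 0     & 6     & 11\\
$\sigma_k$ & 2    & 1  & 1  & 1   & 1     & 1     & 1\\
$g_k$      & 128  & 36 & 25 & 144 & $-36$ & $-25$ & $-144$\\
$f(x_k)$   & 5808 & 0  & 20 & 40  & 0     & 20    & 40\\
\midrule
$s_k$      & $-8$ & $-6$  & $-5$ & $-12$ & 6   & 5    & 12\\
$w_{k+1}$  & 52   & $-18$ & 1    & $-7$  & 18  & $-1$ & 7\\
$\Pred_k$  & 1024 & 216   & 125  & 1728  & 216 & 125  & 1728\\
$\Ared_k$  & 5808 & 18    & 6    & 468   & 18  & 6    & 468\\
$b_k$      & 0    & 38    & 26   & 428   & 38  & 26   & 428\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}
\emph{Construction.}
Define $x_k$, $\sigma_k$, and $g_k$ by Table~\ref{tab:cycle}. The points
$x_0,\dots,x_6$ are distinct, so there is a smooth, compactly supported $f$ with
the tabulated values and with $f'(x_k)=g_k$. The intended query points are
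\[
  z_0=31,\qquad z_1=51,\qquad z_2=11,\qquad z_{k+2}=x_k\quad(k\ge1).
\]
They have period six from $z_2$ on. Let $w_k:=z_{k+2}-2z_{k+1}+z_k$. Then
$w_0=-60$, the other values are tabulated, and none is zero. Define the intended
observations by
\begin{equation}\label{eq:recurrence}
  F_0=0,\qquad F_1=11840,\qquad F_{k+2}-2F_{k+1}+F_k=g_kw_k\quad(k\ge0),
\end{equation}
and put $\mu(t):=F_t-f(z_t)$ for integers $t\ge0$. Thus $F(z_t,t)=F_t$.

The second differences of $\mu$ are eventually periodic, hence bounded. Extend
$\mu$ by quintic Hermite interpolation, with slope $\mu(t+1)-\mu(t)$ and zero
second derivative at each integer $t\ge0$, and affinely to negative times. On
$[t,t+1]$ the extension differs from its chord by a second difference times a
fixed quintic. Hence $\mu\in C^2(\R)$ and $\mu''$ is bounded.

\emph{The run.}
We show by induction that iteration $k$ starts with the tabulated center and
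weight, and with $\Y_k=\{(z_t,t,F_t):t=k,k+1,k+2\}$. For $k=0$ this holds because
$z_1=x_0+\Delta_0$, $z_2=x_0-\Delta_0$, and $F_2=16000$, which gives
$\sigma_0=16000/20^3=2$.

Assume it holds for $k$. Since $w_k\ne0$, the $3\times3$ matrix
$X_{\mathrm{aug}}$ is invertible. The affine function of $(x,t)$ through the
three samples makes~\eqref{eq:fit} zero, so it is $Q_k$, whatever the value of
$\rho$. Taking a second difference of the interpolation conditions and
using~\eqref{eq:recurrence} shows that its spatial slope is the tabulated $g_k$.
The radii are $20,28,6,11,17,6,11,17,\dots$, so the cap is inactive, and $s_k$
and $\Pred_k$ are as tabulated. In particular, $x_k+s_k=z_{k+3}$.

The residual $r_t:=F_t-Q_k(z_t,t)$ vanishes for $t=k,k+1,k+2$. Its second
difference over $t=k+1,k+2,k+3$ gives $r_{k+3}=(g_{k+1}-g_k)w_{k+1}$. Since
$Q_k$ is affine and interpolates the center,
\[
  \Ared_k=\Pred_k-r_{k+3}=\Pred_k-(g_{k+1}-g_k)\,w_{k+1},
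\]
which yields the tabulated values. They are positive, so every step is accepted.
The inequality $\Ared_k>\frac34\Pred_k$ holds only for $k=0$, so the weight is
halved once and then stays at $1$. Finally, $z_k\ne z_{k+3}$, so the sample
removed is the one taken at time $k$. This completes the induction. Neither the
gradient test nor the stagnation test stops the run, because $\sigma_\eps=0$,
$|s_k|\ge5$, and $|x_k|\le31$.

\emph{The assumptions.}
Assumption~\ref{ass:smooth} holds because $f$ is smooth and compactly supported.
Assumption~\ref{ass:radius} follows from the list of radii.
Assumption~\ref{ass:accuracy} holds for every $\kappa_{eg}>0$ because
$g_k=f'(x_k)$. In Assumption~\ref{ass:channel} the centered term is zero, and
the bias bound reduces to $b_0=0$ and
\[
  4\cdot38\le216,\qquad 4\cdot26\le125,\qquad 4\cdot428\le1728 .
\]
Assumption~\ref{ass:confine} holds because $3\ge\sqrt{8\ln2}$ and
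$\sigma_k\le\sigma_0$.
\end{proof}

\begin{remark}[Sharpness of the correction]
Fix one such $f$ and take $\eps=20$. Then $\eps=c_*L_g\dhi$ for a fixed number
$c_*>0$. The factor $3$ in condition (i) therefore cannot be lowered to $c_*$,
whatever absolute constant is used in~\eqref{eq:floor}. The example is
deterministic, so it does not depend on the choice of filtration. Replacing
$f(x)$ by $f(10x)$ and $x_0$ by $3.1$ gives the rescaled run with the reported
initial radius $\Delta_0=2$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Under the accuracy assumption of~\cite{YX}, the complexity analysis of TOBYQA is
deterministic. Taylor's inequality and one potential give the $O(\eps^{-2})$
bound almost surely, provided that accepted steps satisfy
$L_g\|s_k\|\le\|g_k\|$ or that the noise floor includes $3L_g\dhi$
(Theorem~\ref{thm:main}). Without such a provision the method can cycle, and the
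printed statement fails (Theorem~\ref{thm:cycle}).

Two questions are left open. Our cycle uses nonlinear drift, and we do not know
whether an absolute $C_0$ suffices for static or affine channels. We have also
retained the almost-sure confinement assumption of~\cite{YX}. It would be useful
to know whether an acceptance test with sufficient decrease, as in~\cite{BCS},
allows that assumption to be removed.

\end{document}
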